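# A Short Proof for Bayesian Source Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polson and Zantedeschi (2026) argue that the model for the excluded sources governs Bayesian source selection: one pooled nuisance vector makes selection inconsistent, and one vector per source restores consistency. We give an elementary proof of both halves. A single quadratic inequality removes the data from the marginal likelihood, and Pythagoras' theorem and a change of scale finish the argument. No estimator appears and no Laplace expansion is quoted. The original statements need two corrections, which we show are unavoidable. Their limits omit a factor depending on the size of each pool, and the consistency claim needs a condition on the true coefficients, which we give in necessary and sufficient form. The corrected exponential rates hold for every prior with full support, so horseshoe shrinkage does not repair the pooled model.

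Keywords: Bayes factors; horseshoe; marginal likelihood; misspecification; selection consistency; transfer learning.

## 1 Introduction

Let $\mathcal D_j=(X^{(j)},y^{(j)})$, $j=0,\dots,K$, be regression studies on $p$ covariates. Study $0$ is the target and has coefficient $\beta$. Source $j\ge1$ has coefficient $w^{(j)}$. In the model of Jamshidian and Telesca (2025), the included sources share an anchor $w$, the target has coefficient $w+\delta$, and the excluded sources share a nuisance vector $v$. One hopes that the posterior on the included set finds the set $\mathcal A$ of informative sources.

The main result of Polson and Zantedeschi (2026), hereafter PZ, consists of their Propositions 4 and 5. It concerns the Bayes factor $\mathrm{BF}_k$ for including source $k$, with known variance, fixed $p$ and $n\to\infty$ observations per study (see their Section 10.3). For the pooled nuisance model they state

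$$\frac1n\log \mathrm{BF}_k\longrightarrow J_k^{\rm out}-I_k^{\rm in},\tag{1}$$

where the two terms are the divergences of source $k$ from the best fits to the excluded and included pools. They conclude that selection is inconsistent. When each excluded source has its own vector they state

$$\frac1n\log \mathrm{BF}_k\longrightarrow -I_k+\frac{p}{2n}\log\frac{n}{2\pi}\,(1+o(1)),\tag{2}$$

where $I_k$ is the divergence of source $k$ from the target. They conclude that selection is consistent.

Their proof quotes a Laplace expansion for a misspecified model, takes the limit of the maximized likelihood, and then follows the pooled minimizers as one source changes sides. We replace these steps by a direct bound on the likelihood.

The statements cannot be proved exactly as printed. Section 4.3 gives counterexamples to the constants in (1) and (2) and to unconditional consistency. We prove the corrected statements in the same model and regime.

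### 1.1 Contributions

(i) *One inequality treats both specifications.* Each configuration is a prior on a linear subspace. Its marginal likelihood is governed by the dimension of that subspace and its distance from the truth (Proposition 2). The main result, Propositions 3 and 4, follows by subtraction. Appendices A.1 to A.3 contain the whole proof and use no outside asymptotic theorem.

(ii) *The conclusions become exact.* With regular priors the pooled model is inconsistent for every choice of true coefficients. The source-specific model is consistent precisely when $\mathcal A$ is the unique largest group of sources with a common coefficient and has at least two members.

(iii) *Unbounded prior densities are allowed.* The exponential rates need only a support condition. This answers the question in PZ's Section 10.3 of whether the horseshoe repairs the pooled model.

### 1.2 Related work and outline

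The contrast parameterization comes from Li et al. (2022). Jamshidian and Telesca (2025, Section 3.3) analyse its Bayes factors by Laplace approximation, for priors that are continuous and positive near the relevant estimates. The comparison of the two nuisance specifications, and the explanation of the pooled failure as a balance of two pooling costs, are due to PZ.

The conclusions of Proposition 2 are classical in kind. The dimension penalty goes back to Schwarz (1978) and concentration under misspecification to Berk (1966). Chatterjee et al. (2017) obtain exponential rates for Bayes factors in a general setting, and Bhattacharya and Pati (2020) give two-sided bounds on misspecified marginal likelihoods. Comparison with a deterministic integral of the divergence is a standard device in singular learning theory (Watanabe, 2009). Webster (2020) integrates Gaussian partition models exactly under flat and normal priors and relates them to $k$-means. Formula (7) below is the merging cost of Ward (1963), and the symmetry behind Proposition 3(b) is label switching (Stephens, 2000). Our contribution is the short route to the source selection result, together with its correct form.

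Section 2 sets up the geometry and Section 3 evaluates the marginal likelihood. Section 4 states the main result, compares it with the printed version, and adds two complements. Section 5 records the limitations. Proofs are in the appendix.

## 2 Setup

### 2.1 Configurations as subspaces

Write $w^{(0)}=\beta$. The data satisfy $y^{(j)}=X^{(j)}w^{(j)}+\varepsilon^{(j)}$, with independent $\mathcal N(0,\sigma^2)$ errors given the designs. The numbers $p$ and $K\ge1$ are fixed, $\sigma^2$ is known, and

$$n^{-1}X^{(j)\top}X^{(j)}\longrightarrow\Sigma_j\succ0,\qquad j=0,\dots,K.\tag{3}$$

Limits of random quantities are in probability. Sample sizes proportional to $n$ can be absorbed into the $\Sigma_j$. Remarks 7 and 8 cover a fixed target sample, local alternatives and growing $p$.

Give every study its own coefficient, and let $L(\theta)$ be the likelihood of $\theta=(\theta_0,\dots,\theta_K)\in\mathbb R^{p(K+1)}$. The true value is $\theta^\star=(w^{(0)},\dots,w^{(K)})$. We write $|\cdot|$ for the Euclidean norm and set

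$$\|x\|_j^2=\frac{x^\top\Sigma_jx}{2\sigma^2},\qquad Q(h)=\sum_{j=0}^K\|h_j\|_j^2 .\tag{4}$$

A configuration is a set $S\subseteq\{1,\dots,K\}$ of included sources. Each configuration has a fixed positive prior probability. It sets $\theta_0=w+\delta$ and $\theta_j=w$ for $j\in S$. For $j\in S^c$ it sets $\theta_j=v$ in the *pooled* model and $\theta_j=v_j$ in the *source-specific* model.

Proper priors on these vectors, not depending on $S$ or $n$, induce a probability measure $\Pi_S$ on a subspace $V_S$ of dimension $d_S$. This subspace requires $\theta_j$ to be constant over $S$ and, in the pooled model, also over $S^c$. It leaves $\theta_0$ free.

Let $\theta^S$ be the $Q$-orthogonal projection of $\theta^\star$ onto $V_S$, and let $R_S=Q(\theta^S-\theta^\star)$. By Pythagoras,

$$Q(\theta-\theta^\star)=R_S+Q(\theta-\theta^S),\qquad\theta\in V_S.\tag{5}$$

**Definition 1** (Conditions on the prior). The prior $\Pi_S$ satisfies the *support condition* if every neighbourhood of $\theta^S$ has positive mass. It is *regular* if, on some neighbourhood of $\theta^S$ in $V_S$, it has a density bounded above and bounded away from zero.

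Normal scale mixtures with positive variances satisfy the support condition. This includes the horseshoe of Carvalho et al. (2010), with or without truncation of the global scales. A density that is continuous, finite and positive at $\theta^S$, as the Laplace expansion assumes, is regular. In particular ridge priors are regular.

### 2.2 The cost of pooling

For a set $B$ of sources put $W(B)=\min_u\sum_{j\in B}\|u-w^{(j)}\|_j^2$, with $W(\emptyset)=0$. Call $B$ *homogeneous* if its coefficients are all equal, that is, if $W(B)=0$. Minimizing $Q$ block by block gives

$$R_S=\begin{cases}W(S)+W(S^c)&\text{(pooled)},\\ W(S)&\text{(source-specific)}.\end{cases}\tag{6}$$

The cost of adding $k\notin B$ to $B$ is $\Delta_k(B)=W(B\cup\{k\})-W(B)$. It is zero for empty $B$.

Suppose that the $\Sigma_j$ are equal, as in (1), and that $B$ is nonempty with mean coefficient $\bar w_B$. Then $\sum_{j\in B}\|u-w^{(j)}\|^2=W(B)+|B|\,\|u-\bar w_B\|^2$. Adding $\|u-w^{(k)}\|^2$ and minimizing gives

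$$\Delta_k(B)=\frac{|B|}{|B|+1}\,\|w^{(k)}-\bar w_B\|^2.\tag{7}$$

The propositions below do not require equal $\Sigma_j$.

## 3 What the marginal likelihood measures

Let $M_S=\int L(\theta)\,\Pi_S(d\theta)/L(\theta^\star)$. The denominator cancels from all Bayes factors and posterior probabilities.

**Proposition 2** (Distance and dimension). *In either model:*

*(a) Under the support condition, $n^{-1}\log M_S\to-R_S$.*

*(b) If $\Pi_S$ is regular, then for every fixed $\eta\in(0,\frac12]$,*

$$\Big|\log M_S+nR_S+\frac{d_S}{2}\log n\Big|\le\eta\,nR_S+O_p(1).\tag{8}$$

The posterior therefore prefers the subspaces nearest to the truth. Among those that contain the truth, regular priors favour the smallest. By (6), $\beta$ plays no part in either comparison.

## 4 What the Bayes factor for inclusion converges to

Fix a source $k$. Let $S$ be the other included sources and $T$ the other excluded ones, so that $\mathrm{BF}_k=M_{S\cup\{k\}}/M_S$. Statements about $\mathrm{BF}_k$ need the prior conditions only for these two configurations. Statements about the posterior assume them for all configurations.

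### 4.1 The pooled nuisance block

**Proposition 3** (Inconsistency under pooling). *Consider the pooled model.*

*(a) Under the support condition,*

$$\frac1n\log\mathrm{BF}_k\longrightarrow\Delta_k(T)-\Delta_k(S),\tag{9}$$

*and the posterior concentrates on the configurations $B$ that minimize $W(B)+W(B^c)$. If $W(\mathcal A^c)$ exceeds this minimum, the posterior probability of including a noninformative source tends to one.*

*(b) With regular priors, no configuration has posterior probability tending to one. Selection is therefore inconsistent for $\mathcal A$, whatever the true coefficients.*

The sign of (9) depends on which other sources are excluded. This is the mechanism PZ identified.

### 4.2 Source-specific nuisance vectors

**Proposition 4** (Consistency without pooling). *Consider the source-specific model.*

*(a) Under the support condition, $n^{-1}\log\mathrm{BF}_k\to-\Delta_k(S)$.*

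*(b) With regular priors, if $S$ is nonempty and homogeneous, then*

$$\frac1n\log\mathrm{BF}_k=-\Delta_k(S)\,(1+o_p(1))+\frac{p}{2n}\log\frac{n}{2\pi}\,(1+o_p(1)).\tag{10}$$

*If also $\Delta_k(S)=0$, then $\log\mathrm{BF}_k=\frac p2\log n+O_p(1)$.*

*(c) With regular priors, the posterior probability of $\mathcal A$ tends to one if and only if $\mathcal A$ is homogeneous, $|\mathcal A|\ge2$, and every other homogeneous set has fewer elements.*

In particular, selection is consistent for $\mathcal A=\{j\ge1:w^{(j)}=\beta\}$ when this set has at least two members and the remaining coefficients are distinct.

### 4.3 Where the printed statements fail

Take $K=4$, a common covariate law, and

$$w^{(1)}=w^{(2)}=\beta,\qquad w^{(3)}=\beta+e,\qquad w^{(4)}=\beta-e,\qquad\|e\|^2=1 .$$

Let $k=3$, $S=\mathcal A=\{1,2\}$ and $T=\{4\}$. By (7), $\Delta_3(T)=2$ and $\Delta_3(S)=2/3$, so the pooled limit is $4/3$. In (1), $J_3^{\rm out}$ is $1$ or $4$ and $I_3^{\rm in}$ is $4/9$ or $1$, according to whether each pool is fitted with or without source $3$. No combination gives $4/3$. The source-specific limit is $-2/3$, whereas (2) gives $-1$.

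The discrepancy arises in PZ's Appendix A.2, which treats the movement of the pooled minimizers as negligible. At fixed $K$ it contributes to the leading term. If both pools are nonempty and each is fitted with source $k$ in it, (9) reads

$$\Big(1+\frac1{|T|}\Big)J_k^{\rm out}-\Big(1+\frac1{|S|}\Big)I_k^{\rm in}.$$

If the sources in $S$ have coefficient $\beta$, then $\Delta_k(S)=\frac{|S|}{|S|+1}I_k$. The printed constants are thus the limits for large pools.

The same example confirms PZ's qualitative claim about pooling. Here $W(\mathcal A^c)=2$, while the split $\{1,2,3\},\{4\}$ costs $2/3$. By Proposition 3(a), false inclusion has posterior probability tending to one under every prior with full support, including the horseshoe.

The condition in Proposition 4(c) is also a real restriction. If two sources have coefficient $\beta$ and three have coefficient $\beta+e$, the source-specific posterior concentrates on the three noninformative ones.

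### 4.4 Scale mixtures and singleton pools

The following two results are not used in proving Propositions 3 and 4. The first carries the positive conclusion over to the horseshoe, which is not regular at sparse vectors. By a normal scale mixture we mean a vector with coordinates $\sqrt{\nu_i}\,\xi_i$, where the $\xi_i$ are independent standard normals and the $\nu_i>0$ are independent of them, with any joint law.

**Proposition 5** (Scale mixtures). *In the source-specific model, let $(w,\delta),v_1,\dots,v_K$ be independent normal scale mixtures, and put $f_a(t)=\mathbb E\,e^{-t|v_k-a|^2}$.*

*(a) If $S\neq\emptyset$ and $S\cup\{k\}$ is homogeneous with coefficient $a$, then*
$$\log\mathrm{BF}_k=-\log f_a(n)+O_p(1)\longrightarrow\infty .$$

*(b) Suppose also that $w$ and $\delta$ are independent and that $w,v_1,\dots,v_K$ have the same law. If $\mathcal A=\{j\ge1:w^{(j)}=\beta\}$ has at least two members and the remaining coefficients are distinct, the posterior probability of $\mathcal A$ tends to one.*

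A ridge prior on $v_k$ gives $f_a(n)\asymp n^{-p/2}$, so the term $\frac p2\log n$ survives a horseshoe on $(w,\delta)$. It need not survive a horseshoe on $v_k$ (Remark 9).

The second result is PZ's Proposition 6, the remaining structural claim in their abstract. It holds for fixed data and does not use (3).

**Proposition 6** (A singleton pool). *In the source-specific model with independent priors, let $\delta\sim\mathcal N(0,\sigma^2gI)$ and let $X^{(0)}$ have full row rank. As $g\to\infty$, $M_{\{k\}}/M_\emptyset$ converges to a function of $\mathcal D_k$ alone.*

## 5 Discussion

In large samples the pooled posterior solves a two-means problem for the source coefficients. With regular priors, the source-specific posterior finds the largest group of sources that agree with one another. This supports PZ's advice to give each excluded source its own vector, provided that the informative sources form that group. Informative sources whose coefficients differ by a fixed amount are eventually separated, however small the amount.

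We have not treated unknown variances, growing $K$, or $p$ comparable to $n$. Proposition 3(b) is proved only for regular priors. For the horseshoe we prove failure under the condition in Proposition 3(a), not for every choice of coefficients.

## A Proofs

### A.1 Proposition 2

Let $X$ be the block diagonal matrix of the designs, $P$ the orthogonal projection onto its column space, and $\varepsilon$ the stacked errors. Given $X$, the variable $Z=|P\varepsilon|^2/\sigma^2$ is chi-square on at most $p(K+1)$ degrees of freedom, so $Z=O_p(1)$. For $h=\theta-\theta^\star$ and $\eta\in(0,\frac12]$,

$$\log\frac{L(\theta)}{L(\theta^\star)}=\frac{2\langle P\varepsilon,Xh\rangle-|Xh|^2}{2\sigma^2},\qquad 2|\langle P\varepsilon,Xh\rangle|\le\frac\eta2|Xh|^2+\frac2\eta|P\varepsilon|^2 .$$

By (3), with probability tending to one, $|Xh|^2/(2\sigma^2)$ lies between $(1-\eta/4)\,nQ(h)$ and $(1+\eta/4)\,nQ(h)$ for all $h$. On that event,

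$$\Big|\log\frac{L(\theta)}{L(\theta^\star)}+nQ(\theta-\theta^\star)\Big|\le\eta\,nQ(\theta-\theta^\star)+\frac Z\eta\qquad\text{for all }\theta.\tag{11}$$

Insert (5), exponentiate and integrate. With the nonrandom function $G(t)=\int e^{-tQ(\theta-\theta^S)}\,\Pi_S(d\theta)$, this gives

$$e^{-(1+\eta)nR_S-Z/\eta}\,G(2n)\ \le\ M_S\ \le\ e^{-(1-\eta)nR_S+Z/\eta}\,G(n/2).\tag{12}$$

Write $N_r=\{\theta\in V_S:Q(\theta-\theta^S)<r\}$.

(a) We have $e^{-t\eta}\,\Pi_S(N_\eta)\le G(t)\le1$ and $\Pi_S(N_\eta)>0$. Hence $|n^{-1}\log M_S+R_S|\le\eta(R_S+2)+o_p(1)$, and $\eta$ is arbitrary.

(b) Choose $r$ so that the density lies between two positive constants on $N_r$. Substituting $x=\sqrt t\,(\theta-\theta^S)$ shows that the contribution of $N_r$ to $G(t)$ is within constant factors of

$$t^{-d_S/2}\int_{\{x\in V_S:\,Q(x)<rt\}}e^{-Q(x)}\,dx .$$

The integral increases to a finite positive limit. The complement of $N_r$ contributes at most $e^{-rt}$. Thus $G(t)\asymp t^{-d_S/2}$, and (12) gives (8). □

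### A.2 Proposition 3

(a) By Proposition 2(a), $n^{-1}\log\mathrm{BF}_k\to R_S-R_{S\cup\{k\}}$, which is (9) by (6). For the same reason, each of the finitely many configurations that does not minimize $R$ has posterior probability tending to zero. If $B\subseteq\mathcal A$, then $R_B\ge W(B^c)\ge W(\mathcal A^c)$. Under the stated inequality no such $B$ is a minimizer.

(b) For any configuration $B$ we have $V_B=V_{B^c}$, and so $\theta^B=\theta^{B^c}$. By regularity there are $c,r>0$ with $\Pi_{B^c}\ge c\,\Pi_B$ on the neighbourhood $N_r$ of this point. By (11) and (5), the part of $M_B$ arising outside $N_r$ is at most

$$\exp\{Z/\eta-(1-\eta)n(R_B+r)\}.$$

Choose $\eta$ with $(1-\eta)(R_B+r)>R_B$. By Proposition 2(a) this part is then $o_p(M_B)$. Hence $M_{B^c}\ge c\,(1-o_p(1))M_B$, and the posterior probability of $B$ cannot tend to one. □

### A.3 Proposition 4

Here $R_B=W(B)$ and $d_B=p\,(K+2-\max\{|B|,1\})$.

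(a) Apply Proposition 2(a) to $S\cup\{k\}$ and to $S$, and subtract.

(b) We have $R_S=0$, $R_{S\cup\{k\}}=\Delta_k(S)$ and $d_S-d_{S\cup\{k\}}=p$. By (8),

$$\Big|\log\mathrm{BF}_k+n\Delta_k(S)-\frac p2\log n\Big|\le\eta\,n\Delta_k(S)+O_p(1).$$

Since $\eta$ is arbitrary, the left side is $o_p(n\Delta_k(S)+p\log n)$, which is (10). It is $O_p(1)$ when $\Delta_k(S)=0$.

(c) By (8), $M_B$ is exponentially small if $B$ is not homogeneous, and $M_B=n^{-d_B/2}e^{O_p(1)}$ if it is. The posterior probability of $\mathcal A$ therefore tends to one exactly when $\mathcal A$ is the unique homogeneous set maximizing $\max\{|B|,1\}$. The empty set and the singletons tie, so this is the stated condition. □

*Remark 7* (Fixed target). If $\mathcal D_0$ is held fixed, possibly with fewer than $p$ observations, condition on it. Delete the index $0$ from $\theta$, $L$ and $Q$, and replace $\Pi_S$ by the law of $(\theta_1,\dots,\theta_K)$ given $\mathcal D_0$. The normalizing constant does not depend on $S$, each $R_S$ is unchanged, and each $d_S$ falls by $p$. Propositions 2 to 4 then hold with Definition 1 applied to the updated priors. Updating preserves full support, and ridge priors remain nondegenerate Gaussians.

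*Remark 8* (Local alternatives and growing dimension). Neither $Z$ nor the event on which (11) holds involves $\theta^\star$. The constants in $G(t)\asymp t^{-d_S/2}$ depend on the prior only through $r$ and the two density bounds. So (10) remains valid when $\theta^\star$ varies with $n$ and converges, if the priors are regular at the projections of the limit. This justifies PZ's threshold interpretation: the Bayes factor changes direction where $\Delta_k(S)$ is asymptotic to $p\log n/(2n)$.

For ridge priors with fixed scales, $p$ may also grow. Assume that $|\theta^\star|^2=O(p)$, that the eigenvalues of the $\Sigma_j$ stay in a compact subset of $(0,\infty)$, and that (3) holds in operator norm, as it does for Gaussian covariates when $n/p\to\infty$. Then (12) holds with $Z=O_p(p)$, and $|\theta^S|^2=O(p)$. The prior covariance is a fixed matrix tensored with $I_p$, so the density $\pi_S$ on $V_S$ lies between $e^{-C(p+|\theta|^2)}$ and $e^{Cp}$. For $t\ge1$ it follows that

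$$t^{d_S/2}G(t)=\int_{V_S}e^{-Q(x)}\,\pi_S(\theta^S+x/\sqrt t)\,dx=e^{O(p)}.$$

Thus (8) holds with $O_p(p)$ in place of $O_p(1)$, and (10) follows as before.

### A.4 Proposition 5

For a normal scale mixture $U$ in $\mathbb R^d$ and a fixed $a$, Gaussian integration gives

$$\varphi(t):=\mathbb E\,e^{-t|U-a|^2}=\mathbb E\prod_{i=1}^d\frac{e^{-a_i^2b_i(t)}}{\sqrt{1+2t\nu_i}},\qquad b_i(t)=\frac{t}{1+2t\nu_i}.\tag{13}$$

We first show that $\varphi(t)\le C\varphi(2t)$ for $t\ge1$. Note that

$$b_i(2t)-b_i(t)=\frac{b_i(t)\,b_i(2t)}{2t}\le \frac{b_i(t)^2}{t}.$$

If $b_i(t)\le\sqrt t$ for every $i$ with $a_i\ne0$, doubling $t$ lowers the product in (13) by a factor of at most $2^{d/2}e^{|a|^2}$. Otherwise the product is at most $e^{-c\sqrt t}$, where $c$ is the least nonzero $a_i^2$. Restricting $\nu$ to a compact subset of $(0,\infty)^d$ of positive probability shows that $\varphi(2t)\ge c't^{-d/2}$, which dominates $e^{-c\sqrt t}$. This proves the claim. Since $\varphi$ decreases, $\varphi(\kappa t)\asymp\varphi(t)$ for every fixed $\kappa>0$.

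Let $B$ be homogeneous. Use coordinates $U=(w,\delta,(v_j)_{j\notin B})$ on $V_B$, or $U=(w+\delta,v_1,\dots,v_K)$ if $B$ is empty. In both cases $U$ is a normal scale mixture, and $Q(\theta-\theta^\star)\asymp|U-u^\star|^2$, where $u^\star$ represents $\theta^\star$. By (12) and the claim,

$$M_B=e^{O_p(1)}\,\mathbb E\,e^{-n|U-u^\star|^2}.\tag{14}$$

(a) The expectation factorizes over the independent blocks. All factors are common to $S$ and $S\cup\{k\}$ except $f_a(n)$, which tends to zero by dominated convergence.

(b) Put $H_b=\mathbb E\,e^{-n|\delta-b|^2}$. By (13), $H_b\le H_0$. Divide the expectation in (14) by $\prod_{j\ge1}f_{w^{(j)}}(n)$. For nonempty $B$ with coefficient $a$ the result is $H_{\beta-a}\,f_a(n)^{1-|B|}$. For empty $B$ it is $\mathbb E\,H_{\beta-w}\le H_0$.

A homogeneous $B\ne\mathcal A$ is empty, a singleton, or a proper subset of $\mathcal A$. In each case $M_B/M_{\mathcal A}\le e^{O_p(1)}f_\beta(n)\to0$. Proposition 2(a) disposes of the sets that are not homogeneous. □

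*Remark 9* (The penalty under the horseshoe). Let $v_k$ have variances $\sigma^2\lambda_i^2\tau^2$, with independent half-Cauchy $\lambda_i$ and $\tau$, and let $a$ have $s$ nonzero entries. The event $\tau\in[n^{-1/2},2n^{-1/2}]$ has probability of order $n^{-1/2}$. Given such a $\tau$, each coordinate with $a_i=0$ is within $n^{-1/2}$ of zero with probability bounded below. Each other coordinate is within $n^{-1/2}$ of $a_i$ with probability at least $c/n$, as one sees by restricting to $\lambda_i\in[\sqrt n,2\sqrt n]$.

Hence $f_a(n)\ge c'n^{-s-1/2}$, and Proposition 5(a) gives $\log\mathrm{BF}_k\le(s+\frac12)\log n+O_p(1)$. The coefficient $p/2$ in (2) thus fails when $2s+1<p$, so regularity cannot simply be dropped from Proposition 4(b).

### A.5 Proposition 6

Integrating out $\delta$ gives $y^{(0)}\mid w\sim\mathcal N(X^{(0)}w,\sigma^2C_g)$, where $C_g=I+gX^{(0)}X^{(0)\top}$. The normalizing constant of this density is the same in both configurations and cancels. Its exponential factor is at most one, and tends to one for each $w$, because full row rank gives $C_g^{-1}\to0$. The factors for the sources other than $k$ also cancel. By dominated convergence,

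$$\frac{M_{\{k\}}}{M_\emptyset}\longrightarrow\frac{\mathbb E\,L_k(w)}{\mathbb E\,L_k(v_k)},$$

where $L_k$ is the likelihood of $\mathcal D_k$ and the expectations are under the priors. □
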